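\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Hard edge universality for one dimensional gases\\ with convex repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ particles on a half-line, at positive temperature, which repel each other by a convex force decreasing strictly to zero. No rate of decay is required. Suppose that the total confining force converges in $L^1$ to a positive constant, the pressure, and that the confining force on each of the first particles tends to zero in $L^1$. We prove that these particles have a limit law, which depends on the confinement only through the pressure. We deduce the hard edge limit of the Riesz gas with interaction $|x|^k/k$, $-1<k<1$, in every $C^1$ potential which satisfies a growth condition and gives a positive pressure, for inverse temperatures with $n\beta_n\to\infty$. According to the temperature, the limit is a Poisson process, a deterministic configuration, or a generalization of the Bessel process of random matrix theory.
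\end{abstract}

\section{Introduction}

A Riesz gas on the half-line is a system of particles $0<y_1<\dots<y_n$ with energy
\begin{equation}\label{energy}
\mathcal H_n(y)=n\sum_{i=1}^nQ(y_i)-\sum_{i<j}V(y_j-y_i)-q\sum_{i=1}^nV(y_i),
\end{equation}
where $V$ is one of the functions
\[
V_k(x)=\begin{cases}|x|^k/k,&k\neq0,\\ \log|x|,&k=0,\end{cases}
\]
$Q$ is a confining potential, and $q\ge0$ is a charge carried by the wall at the origin. The law of the gas is $\mathbb P_n(dy)=Z_n^{-1}e^{-\beta_n\mathcal H_n(y)}dy$. We refer to \cite{Lew} for a survey. A wall appears in particular when a gas on the line is conditioned on a large deviation of its extreme particle \cite{DM,K2}.

The macroscopic effect of the wall is well understood. For $-1<k<1$ the equilibrium density has been computed for a quadratic potential by Kethepalli et al.\ \cite{K1} and by Bouali \cite{B}. The latter also treats negative definite interactions, and obtains for $Q(x)=x$ a generalized Marchenko--Pastur distribution. These densities blow up like $x^{-(1+k)/2}$ at the wall. Higher dimensions are studied in \cite{BLY,WP}.

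The law of the individual particles at such a hard edge is known in special cases. For $k=0$ and $\beta_n=2$ it is the Bessel process \cite{F}. For $k=0$ and general $\beta$, Ram\'irez and Rider \cite{RR} found the limit of the Laguerre ensemble, and Rider and Waters \cite{RW} proved its universality for $\beta\ge1$ and a class of polynomial potentials. These works use determinants or matrix models. For the jellium, $k=1$, the interaction is linear in the ordered positions, which gives access to the extreme particles \cite{Dh,CGJ}. At zero temperature, boundary layers have been studied for interactions with integrable tails \cite{HHM,vM}. For long range Riesz gases there are microscopic results on the circle and in the bulk \cite{Bou,PS}. To our knowledge, even the existence of a hard edge limit was open for $0<|k|<1$.

Our first result concerns an arbitrary force $f=V'$ which is convex and decreases strictly to zero. For each pressure $P>0$, temperature $T>0$ and charge $q\geq 0$, the semi-infinite gas has exactly one equilibrium state, which we call the wall state. If $f(0+)=\infty$, this is also true for $T=0$ (Theorem \ref{unique}).

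The second result is the universality of this state. Let the gas be confined by a $C^1$ energy $W_n(x_1,\dots,x_n)$, which need not be convex, nor a sum of one-particle terms. If
\[
\sum_{j\ge i}\frac{\partial W_n}{\partial x_j}\longrightarrow P\quad\text{in }L^1,\quad\text{for each fixed }i,
\]
then the first particles converge to the wall state (Theorem \ref{univ}). Thus a law of large numbers determines the microscopic limit, and no local law is needed.

The third result applies this to \eqref{energy}, for $-1<k<1$ and $n\beta_n\to\infty$. Let $Q$ be of class $C^1$ and satisfy the growth condition $(H_2)$ of Section \ref{app}. Let $\mu^*$ be the equilibrium measure, assume $p=\int Q'd\mu^*>0$, and put
\[
\ell_n=(pn^2)^{-\frac1{1-k}},\qquad T_n=\beta_n^{-1}(pn^2)^{\frac k{1-k}}.
\]
If $T_n\to T<\infty$, the points $y_i/\ell_n$ converge to a law $\nu_{k,q,T}$ independent of $Q$, which is deterministic when $T=0$. If $T_n\to\infty$, the points $p\beta_nn^2y_i$ converge to a Poisson process. The same limits occur for concave nondecreasing interactions whose derivative behaves like $V_k'$ at the origin (Theorem \ref{riesz}).

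The last result describes the new processes far from the wall. Under $\nu_{k,q,T}$, with $\alpha=(1-k)/2$,
\[
\frac{j}{x_j^{\alpha}}\longrightarrow M_k=\Bigl(\frac{2\sin\pi\alpha}{\pi\alpha^2B(\alpha,\alpha)}\Bigr)^{1/2}\quad\text{in probability}
\]
(Theorem \ref{growth}). The case of zero pressure, which includes the soft edge, is not treated here.

The proof compares gaps. We show that the gaps of any wall state are stochastically smaller than those of a finite gas in a linear potential. Smaller gaps transmit larger forces. Since both gases transmit almost the same pressure, their gaps must almost agree.

Three ingredients come from earlier work. The fact that the Langevin dynamics preserves the order of the gaps was used by Tsai \cite{Ts} for Dyson's model. The comparison with finite systems is modelled on the theory of the Atlas model \cite{PP,Sa}, which corresponds to $f=0$, and it is proved through the dynamics, in the manner of Holley \cite{Ho}. The balance of forces across a gap is a version of the contact theorem \cite{HBL}.

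\section{Convex repulsion}

\begin{definition}
A function $f:(0,\infty)\to[0,\infty)$ is called a convex repulsion if either it is convex and strictly decreasing with $f(\infty)=0$, or it vanishes identically.
\end{definition}

A configuration $0=x_0\le x_1\le x_2\le\cdots$ is described by its gaps $g_i=x_i-x_{i-1}$, and $\partial_i$ is the derivative with respect to $g_i$. Fix $q\ge0$, and put $c_0=q$ and $c_a=1$ for $a\ge1$. The force transmitted across the $i$th gap, and its part due to the first $m$ particles, are
\[
S_i=\sum_{0\le a<i\le b}c_af(x_b-x_a),\qquad S_i^m=\sum_{0\le a<i\le b\le m}c_af(x_b-x_a).
\]
Here $f(0)=f(0+)$, and terms with $c_a=0$ are omitted. Both sums are nonincreasing in every gap.

Let $f\ge0$ be continuous and nonincreasing, let $V(r)=\int_1^rf$, and let $W$ be of class $C^1$ on $\{0<x_1<\dots<x_n\}$. The {\it finite gas} at temperature $T>0$ is the probability measure on $(0,\infty)^n$ with density proportional to $e^{-H/T}$, where
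\[
H(g)=W(x_1,\dots,x_n)-\sum_{0\le a<b\le n}c_aV(x_b-x_a).
\]
We assume that $e^{-H/T}$ is integrable. Increasing $g_i$ moves all the particles $x_i,\dots,x_n$, so that
\begin{equation}\label{grad}
\partial_iH=P_i-S_i,\qquad P_i=\sum_{j=i}^n\frac{\partial W}{\partial x_j}.
\end{equation}

From now on $P>0$ and $T\ge0$. {\it When $T=0$ we always assume $f(0+)=\infty$.} The next definition is the differential form of the Gibbs property at constant pressure.

\begin{definition}
A probability measure on $[0,\infty)^{\mathbb N}$ is a wall state for $(f,q,P,T)$ if, for every $i\geq1$, we have $\E S_i<\infty$ and
\begin{equation}\label{ibp}
T\,\E[\partial_i\varphi]=\E[(P-S_i)\varphi]
\end{equation}
for all $m\ge i$ and all $\varphi\in C_c^1([0,\infty)^m)$ which vanish near $\{g_i=0\}$. If $T>0$, we also require that all gaps be almost surely positive.
\end{definition}

For $T=0$, equation \eqref{ibp} says that $S_i=P$ wherever $g_i>0$. Since $S_i<\infty$, all the gaps are then positive, except that $g_1=0$ when $q=0$.

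Let $f$ be a convex repulsion. We denote by $\pi_n$ the finite gas in the linear potential
\[
W=\frac P{n+q}\sum_{j=1}^nx_j,\qquad\text{for which }P_i\text{ equals}\qquad \bar P_i=P-P\,\frac{i-1+q}{n+q}.
\]
It is well defined because $V(r)=o(r)$ at infinity. For $T=0$, $\pi_n$ is the Dirac mass at the unique minimizer of the convex function $H$.

\begin{theorem}\label{unique}
Let $f$ be a convex repulsion, $q\ge0$, $P>0$ and $T\ge0$, with $f(0+)=\infty$ if $T=0$. There exists a unique wall state $\nu$. Moreover, for every $n$, one can couple $g\sim\nu$ and $g'\sim\pi_n$ so that $g_i\le g_i'$ for $1\leq i\le n$, and
\[
0\le\E\bigl[f(g_i)-f(g_i')\bigr]\le P\,\frac{i-1+q}{n+q},\qquad 2\le i\le n.
\]
\end{theorem}

\begin{theorem}\label{univ}
Let $f,q,P,T$ be as in Theorem \ref{unique}. Consider finite gases of $n$ particles with wall charge $q$, continuous nonincreasing forces $f_n\ge0$, confinements $W_n$ and temperatures $T_n>0$. Assume that $f_n\to f$ pointwise, that $T_n\to T$, and that
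\begin{equation}\label{lln}
\lim_{n\to\infty}\E_n|P_i-P|=0\quad\text{for every }i.
\end{equation}
Then, for every $m$, the law of $(g_1,\dots,g_m)$ converges weakly to its law under $\nu$. If $T>0$, it converges in total variation.
\end{theorem}

Both theorems are proved in Section \ref{det}. We record first two properties of the forces, which do not use convexity.

\medskip
(P1) For $m\ge i$,
\[
0\le S_i-S_i^m\le\frac{i-1+q}{m+q}\,S_{m+1}.
\]
Indeed, $R_a=\sum_{b>m}f(x_b-x_a)$ is nondecreasing in $a\le m$, while $S_i-S_i^m=\sum_{a<i}c_aR_a$ and $S_{m+1}=\sum_{a\le m}c_aR_a$.

\medskip
(P2) Let $T>0$. Consider either a wall state, with $P_i=P$, or a finite gas with $\E|P_i|<\infty$. Let $\Phi\ge0$ be a bounded measurable function of finitely many gaps other than $g_i$. Let $\chi\in C^1$ vanish near $0$ and be constant near infinity. Then
\begin{equation}\label{chi}
T\,\E[\chi'(g_i)\Phi]=\E[(P_i-S_i)\chi(g_i)\Phi].
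\end{equation}
For a wall state and compactly supported $\chi$, this follows from \eqref{ibp}, because both sides are integrals of $\Phi$ against finite measures. For a finite gas we integrate by parts, using \eqref{grad} and the boundedness of $S_i\chi(g_i)$. A cutoff at $g_i\approx R$, with derivative $O(1/R)$, gives the general case. Letting nondecreasing functions $\chi$ increase to $1$, we get
\begin{equation}\label{contact1}
\E[S_i\Phi]\le\E[P_i\Phi].
\end{equation}
In particular $S_i$ is integrable. By \eqref{chi} and Fubini's theorem, $g_i$ has a density $\rho_i$, and
\begin{equation}\label{contact2}
T\rho_i(r)=\E[(P_i-S_i)\one_{\{g_i>r\}}],\qquad \E P_i=\E S_i+T\rho_i(0+).
\end{equation}

\begin{proposition}\label{compact}
Under the hypotheses of Theorem \ref{univ}, the laws of each gap are tight, and every subsequential limit is a wall state. If $T>0$, the finite dimensional marginals converge in total variation along the subsequence.
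\end{proposition}

\begin{proof}
Under $\E_n$ the sums $S_i$ and $S_i^m$ are formed with $f_n$. By (P1), \eqref{contact1} and \eqref{lln},
\begin{equation}\label{tail}
\limsup_n\E_nS_i\le P,\qquad\limsup_n\E_n(S_i-S_i^m)\le P\,\frac{i-1+q}{m+q}.
\end{equation}

a) {\it Tightness.} In \eqref{chi}, let $\chi$ increase from $0$ at $R$ to $1$ at $2R$, with $\chi'\le2/R$. Then
\[
P\,\E_n\chi(g_i)\le\frac{2T_n}R+\E_n|P_i-P|+\E_n(S_i-S_i^m)+(i-1+q)\,mf_n(R).
\]
The right side tends to zero when we let $n$, then $R$, then $m$ tend to infinity.

b) {\it The limit equations.} By monotonicity, for each $\eta>0$ the functions $f_n(\max(r,\eta))$ converge uniformly to $f(\max(r,\eta))$. Insert them in $S_i^m$, pass to the limit along the subsequence, and let $\eta\to0$ and $m\to\infty$. This shows that $\E S_i\le P$ in the limit.

Let $\varphi$ be a test function as in \eqref{ibp}. We have $T_n\E_n[\partial_i\varphi]=\E_n[(P_i-S_i)\varphi]$. On the support of $\varphi$, all the distances appearing in $S_i^m$ are bounded away from zero. Hence $\E_n[S_i^m\varphi]\to\E[S_i^m\varphi]$. Letting $m\to\infty$ and using \eqref{tail}, we obtain \eqref{ibp}.

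c) {\it Positive temperature.} By \eqref{contact2}, the density of $g_i$ is at most $\E_n|P_i|/T_n$, so the limiting gaps are positive. The joint density of $(g_1,\dots,g_m)$ has an $i$th weak derivative on $(0,\infty)^m$ of $L^1$ norm at most $\E_n(|P_i|+S_i)/T_n$. By Rellich's theorem these densities are relatively compact in $L^1_{\rm loc}((0,\infty)^m)$. Their weak limit is a probability measure on this open set. Therefore they converge in $L^1$.
\end{proof}

\section{Comparison of the gaps}

In this section $f$ is a convex repulsion, $q>0$, and $n$ is fixed. Vectors are ordered coordinatewise. Define a matrix $A$ by
\[
(Av)_i=(v_i-v_{i+1})-\frac{v_{i-1}-v_i}{c_{i-1}},\qquad1\le i\le n,\qquad v_0=v_{n+1}=0.
\]
It is symmetric, and $v\cdot Av=\sum_{a=0}^n(v_a-v_{a+1})^2/c_a$. Thus $A$ is positive definite with nonpositive off-diagonal entries, and so $A^{-1}$ has nonnegative entries. It is the mobility matrix of the gaps when each particle has mobility $1$ and the wall is allowed to move with mobility $1/q$.

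\begin{lemma}\label{coop}
Let $S^n=(S_1^n,\dots,S_n^n)$. On $(0,\infty)^n$, the function $(AS^n)_i$ is nondecreasing in $g_j$ for every $j\ne i$.
\end{lemma}

\begin{proof}
For $0\le a\le n$,
\[
\frac{S_a^n-S_{a+1}^n}{c_a}=\sum_{b<a}c_bf(x_a-x_b)-\sum_{a<b\le n}f(x_b-x_a).
\]
Let $d_a$ be the distance from $x_a$ to $[x_{i-1},x_i]$. Subtracting the cases $a=i$ and $a=i-1$ gives
\[
(AS^n)_i=(1+c_{i-1})f(g_i)+\sum_{a\ne i-1,\,i}c_a\bigl(f(d_a+g_i)-f(d_a)\bigr).
\]
Each $d_a$ is a sum of gaps other than $g_i$. By convexity, $f(d+g_i)-f(d)$ is nondecreasing in $d$.
\end{proof}

For $T>0$, let $\mathcal W$ be the space of functions $\psi\in W^{1,1}_{\rm loc}((0,\infty)^n)$ with finite norm $\int(|\psi|+|\nabla\psi|)\,d\pi_n$.

\begin{proposition}\label{holley}
Let $T>0$ and let $\psi\in\mathcal W$ be a probability density with respect to $\pi_n$. If $A\nabla\psi\le0$ almost everywhere, then $\psi\pi_n$ is stochastically smaller than $\pi_n$.
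\end{proposition}

\begin{proof}
Fix a bounded, Lipschitz, nondecreasing function $\varphi$. We must show that $\int\varphi\psi\,d\pi_n\le\int\varphi\,d\pi_n$.

\medskip
a) {\it A regularized dynamics.} For $0<\varepsilon<1$, replace $f$ on $(0,\varepsilon)$ by a tangent line at $\varepsilon$, and then add $\varepsilon r^{-2}$ on $(0,\infty)$. The result $f^\varepsilon$ is a convex repulsion. Let $H^\varepsilon$ and $\pi^\varepsilon$ be the corresponding energy and measure in the linear potential. The primitive $V^\varepsilon$ tends pointwise to $V$ and satisfies $V^\varepsilon\le V_++1$. Hence $\pi^\varepsilon\to\pi_n$ in total variation.

Consider on $(0,\infty)^n$ the equation
\[
dG=-A\nabla H^\varepsilon(G)\,dt+\sqrt{2TA}\,dB,
\]
whose drift is locally Lipschitz, and let $\mathcal L$ be its generator. Put $\Lambda=\sum_{a<b}c_a/(x_b-x_a)$ and $\delta=\min_ig_i$. The function $H^\varepsilon-\varepsilon\Lambda$ has a bounded gradient. All the terms of $\partial_i\Lambda$ have the same sign, so $|\nabla\Lambda|$ is comparable with $\delta^{-2}$. Therefore
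\[
\mathcal L\Lambda\le-c\,\delta^{-4}+C(\delta^{-2}+\delta^{-3})\le C',
\]
with constants depending on $\varepsilon$. By It\^o's formula $\Lambda(G)$ does not blow up in finite time. The drift is bounded as long as $\Lambda$ is bounded, so the solution is global. It is a gradient diffusion, reversible with respect to $\pi^\varepsilon$.

Let $G,G'$ be two solutions driven by the same Brownian motion. Since $H^\varepsilon$ is convex, $(G-G')\cdot A^{-1}(G-G')$ is nonincreasing in time. Write $b=-A\nabla H^\varepsilon$. By \eqref{grad} and Lemma \ref{coop}, $b_i(G)\le b_i(G\vee G')$ when $G_i>G_i'$. Thus
\[
\frac d{dt}\sum_i(G_i-G_i')_+\le\sum_i|b_i(G\vee G')-b_i(G')|\le K\sum_i(G_i-G_i')_+,
\]
where $K$ is almost surely finite on each bounded time interval. By Gronwall's lemma, the inequality $G\le G'$ is preserved.

\medskip
b) {\it The resolvent.} For $\lambda>0$ put
\[
u^\varepsilon(g)=\lambda\int_0^\infty e^{-\lambda t}\,\E_g\varphi(G(t))\,dt.
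\]
By a), this function is nondecreasing, bounded by $\|\varphi\|_\infty$, and Lipschitz with a constant independent of $\varepsilon$ and $\lambda$. For $h\in C_c^\infty((0,\infty)^n)$, reversibility gives $\int u^\varepsilon(\lambda-\mathcal L)h\,d\pi^\varepsilon=\lambda\int\varphi h\,d\pi^\varepsilon$. Equivalently,
\[
\lambda\int(\varphi-u^\varepsilon)h\,d\pi^\varepsilon=T\int\nabla u^\varepsilon\cdot A\nabla h\,d\pi^\varepsilon.
\]
The density of $\pi^\varepsilon$ is $O(e^{-c/\delta})$ on bounded sets. A cutoff near the boundary therefore extends this identity to all $h\in C_c^\infty(\R^n)$.

Along a sequence $\varepsilon\to0$, the functions $u^\varepsilon$ converge locally uniformly to a function $u_\lambda$, and their gradients converge weakly-$*$ in $L^\infty$. The limit is nondecreasing, obeys the same bounds, and satisfies
\begin{equation}\label{res}
\lambda\int(\varphi-u_\lambda)h\,d\pi_n=T\int\nabla u_\lambda\cdot A\nabla h\,d\pi_n,\qquad h\in C_c^\infty(\R^n).
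\end{equation}

\medskip
c) {\it Extension to $\mathcal W$.} We check that $C_c^\infty(\R^n)$ is dense in $\mathcal W$. After a cutoff, we may suppose that $h\in\mathcal W$ has bounded support. Let $e=(1,\dots,1)$. Since $\partial_iH\le P$,
\[
e^{-H(g)/T}\le e^{nP\eta/T}e^{-H(g+\eta e)/T},\qquad\eta>0.
\]
So the translations $h\mapsto h(\cdot+\eta e)$, $0<\eta<1$, are uniformly bounded on $L^1(\pi_n)$. They converge strongly to the identity as $\eta\to0$, since they do so on continuous compactly supported functions. Hence $h(\cdot+\eta e)\to h$ in $\mathcal W$. A translate belongs to $W^{1,1}$ in a neighbourhood of $[0,\infty)^n$, and $\pi_n$ has a bounded density, so it remains only to mollify. Thus \eqref{res} holds for every $h\in\mathcal W$.

\medskip
d) {\it Conclusion.} The choices $h=1$ and $h=u_\lambda$ give
\[
\int u_\lambda\,d\pi_n=\int\varphi\,d\pi_n,\qquad T\int\nabla u_\lambda\cdot A\nabla u_\lambda\,d\pi_n\le2\lambda\|\varphi\|_\infty^2.
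\]
The functions $u_\lambda$ are uniformly bounded and uniformly Lipschitz. They therefore converge on $(0,\infty)^n$ to the constant $\int\varphi\,d\pi_n$ as $\lambda\to0$. Finally take $h=\psi$. As $\nabla u_\lambda\ge0$ and $A\nabla\psi\le0$,
\[
\int\varphi\psi\,d\pi_n\le\int u_\lambda\psi\,d\pi_n\longrightarrow\int\varphi\,d\pi_n.\qedhere
\]
\end{proof}

\section{Determination of the wall state}\label{det}

\begin{proof}[Proof of Theorem \ref{unique}]
a) {\it Existence and reductions.} Gases in the linear potential, at positive temperatures $T_n\to T$, satisfy \eqref{lln}. Proposition \ref{compact} gives a wall state.

If $f=0$, then $T>0$, and \eqref{chi} says that the gaps are independent exponential variables of mean $T/P$. Under $\pi_n$ they are independent exponential variables of means $T/\bar P_i\ge T/P$. The theorem follows in this case.

If $q=0$, then $S_1=0$. In a wall state, $g_1$ is then exponential of mean $T/P$ and independent of the other gaps; it is zero if $T=0$. The sequence $(g_2,g_3,\dots)$ is a wall state with $q=1$. In the same way, $\pi_n$ is the product of this law of $g_1$ and of the measure $\pi_{n-1}$ with $q=1$.

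We may therefore assume that $q>0$ and that $f$ is strictly decreasing. Let $\nu$ be any wall state.

\medskip
b) {\it The outer particles compress the inner ones.} Fix $n$, and put $R_a=\sum_{b>n}f(x_b-x_a)$ for $0\le a\le n$. For $1\le i\le n$ define
\[
v_i=(S_i-P)-(S_i^n-\bar P_i)=\sum_{a<i}c_a\Bigl(R_a-\frac P{n+q}\Bigr).
\]
For $i=n+1$ the last sum would equal $S_{n+1}-P$. Consequently
\begin{equation}\label{Av}
(Av)_i=R_{i-1}-R_i+\one_{\{i=n\}}(S_{n+1}-P),\qquad\text{and }R_{i-1}\le R_i.
\end{equation}

\medskip
c) {\it Positive temperature.} Let $\mathcal F$ be the $\sigma$-field generated by $g_1,\dots,g_n$. By \eqref{ibp}, the first derivatives of the law of these gaps are finite measures on $(0,\infty)^n$. So this law has a density $\rho$, and $T\partial_i\rho=\rho\,\E[S_i-P\mid\mathcal F]$. Its density $\psi$ with respect to $\pi_n$ satisfies, by \eqref{grad},
\[
T\nabla\psi=\psi\,\E[v\mid\mathcal F].
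\]
Since $v$ is integrable, $\psi\in\mathcal W$. By \eqref{contact1}, $\E[S_{n+1}\mid\mathcal F]\le P$. Hence \eqref{Av} gives $A\nabla\psi\le0$. Proposition \ref{holley} and Strassen's theorem \cite{St} provide a coupling of $g\sim\nu$ and $g'\sim\pi_n$ with $g_i\le g_i'$ for all $i\le n$.

Let $\rho_i$ and $\rho_i'$ be the densities of $g_i$ and $g_i'$. The ordering implies $\rho_i(0+)\ge\rho_i'(0+)$. Applying \eqref{contact2} to both measures, we find
\[
\E[S_i(g)-S_i^n(g')]\le P-\bar P_i.
\]
Each term of $S_i^n(g')$ is at most the corresponding term of $S_i(g)$. We keep only the difference for the pair $(i-1,i)$, and obtain
\begin{equation}\label{rate}
0\le c_{i-1}\,\E[f(g_i)-f(g_i')]\le P\,\frac{i-1+q}{n+q},\qquad1\le i\le n.
\end{equation}

\medskip
d) {\it Zero temperature.} Let $g$ be any sequence with $S_i(g)=P$ for all $i$. Then $v=\bar P-S^n(g)$, and \eqref{Av} gives $AS^n(g)\ge A\bar P$. The minimizer $g'$ has positive coordinates because $f(0+)=\infty$, so $S^n(g')=\bar P$.

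Put $h_i=\max(g_i,g_i')$ for $i\le n$. For each $i$, apply Lemma \ref{coop} to whichever of $g$ and $g'$ has $i$th coordinate $h_i$. We get $AS^n(h)\ge A\bar P$. Since $A^{-1}$ has nonnegative entries, $S^n(h)\ge S^n(g')$. But $h\ge g'$, and $S_i^n$ is strictly decreasing in the $i$th gap. Hence $h=g'$, that is, $g_i\le g_i'$. Now $S_i(g)-S_i^n(g')=P-\bar P_i$, and \eqref{rate} follows as before.

\medskip
e) {\it Uniqueness.} By \eqref{rate}, $f(g_i)-f(g_i')\to0$ in $L^1$ as $n\to\infty$. The function $f$ is a homeomorphism onto its image. So the finite dimensional marginals of $\pi_n$ converge to those of $\nu$, and this determines $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
By Proposition \ref{compact} and Theorem \ref{unique}, every subsequence has a further subsequence which converges to $\nu$ in the stated sense.
\end{proof}

\section{Examples}

Sums of convex repulsions are convex repulsions. The class contains short range forces such as $e^{-r}$, and forces which decay as slowly as $1/\log(2+r)$. For every $k<1$ it contains the Riesz force $V_k'(r)=r^{k-1}$. We denote by $\nu_{k,q,T}$ the wall state of this force at pressure $P=1$, and we also view it as a law of the positions $x_1,x_2,\dots$

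\begin{Example}
Let $k=0$ and $T=1/\beta$. Up to a dilation, $\pi_n$ is the $\beta$-Laguerre ensemble with weight $x^{\beta q}e^{-x}$. Thus $\nu_{0,q,1/\beta}$ is, up to a dilation, the hard edge process of \cite{RR} with parameter $a=q-1+2/\beta$. For $\beta=2$ it is the Bessel process.

For $T=0$ and $q>0$, the positions under $\pi_n$ are the zeros of the Laguerre polynomial $L_n^{(2q-1)}$ multiplied by $(n+q)/2$. The wall state is $x_i=j_{2q-1,i}^2/8$, where $j_{a,i}$ is the $i$th positive zero of the Bessel function $J_a$. Summing the inequalities $g_i\le g_i'$, we recover the classical comparison of these zeros \cite[Section 6.31]{Sz}.
\end{Example}

\begin{Example}
Let $k<1$, and let $0=y_1<\dots<y_n=1$ be the points of minimal Riesz energy $-\sum_{i<j}V_k(y_j-y_i)$ on $[0,1]$. Put
\[
D_n=\Bigl(\sum_{i<j}(y_j-y_i)^k\Bigr)^{1/(1-k)}.
\]
Then $D_ny_i$ converges, for each $i$, to the $i$th point of $\nu_{k,0,0}$.

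Indeed, by homogeneity $D_ny$ is the unique minimizer of $H$ for $q=0$ and $W=x_n$. For this confinement $P_i=1$ for all $i$. Apply Theorem \ref{univ}, with $T_n\to0$ so fast that the gas is within $o(1)$ of the minimizer in probability.
\end{Example}

\section{Application}\label{app}

We return to the measure $\mathbb P_n$ with energy \eqref{energy} and $q\ge0$. The interaction $V$ is even, and we make three assumptions.

\begin{enumerate}
\item[$(H_1)$] On $(0,\infty)$, $V$ is $C^1$, concave and nondecreasing. For some $k\in(-1,1)$ and every $r>0$, $V'(\ell r)/V'(\ell)\to r^{k-1}$ as $\ell\to0$.
\item[$(H_2)$] $Q\in C^1([0,\infty))$ is bounded below, and $\log x+V_+(x)+|Q'(x)|=o(Q(x))$ as $x\to\infty$.
\item[$(H_3)$] $n\beta_n\to\infty$.
\end{enumerate}

For instance, $(H_1)$ holds for $V_k$, for positive combinations of these functions, and for $\log|\sinh x|$. For $V=V_k$, every nonconstant polynomial with positive leading coefficient satisfies $(H_2)$.

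Under $(H_1)$, $V$ is locally integrable. Up to additive constants it is a mixture of the kernels $\min(|x|,s)$, $0<s\le\infty$. By P\'olya's classical argument it is strictly negative definite. As in \cite[Section 2]{B}, the energy
\[
E(\mu)=\int Q\,d\mu-\frac12\iint V(x-y)\,\mu(dx)\mu(dy)
\]
is lower semicontinuous and strictly convex, with compact sublevel sets. It has a unique minimizer $\mu^*$ among probability measures on $[0,\infty)$. The macroscopic pressure is
\[
p=\int Q'\,d\mu^*.
\]
When $p>0$, we choose, for large $n$, a length $\ell_n$ and a temperature $T_n$ by
\[
V'(\ell_n)=pn^2,\qquad T_n=\frac1{p\beta_nn^2\ell_n}.
\]

\begin{theorem}\label{riesz}
Assume $(H_1)$, $(H_2)$, $(H_3)$ and $p>0$. Fix $m\ge1$.
\begin{enumerate}
\item If $T_n\to T\in[0,\infty)$, then $\ell_n^{-1}(y_1,\dots,y_m)$ converges in law to the first $m$ points of $\nu_{k,q,T}$.
\item If $T_n\to\infty$, then $p\beta_nn^2(y_1,\dots,y_m)$ converges in law to the first $m$ points of a Poisson process of intensity $1$ on $[0,\infty)$.
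\end{enumerate}
Except when $T=0$, the convergence holds in total variation.
\end{theorem}

The only macroscopic input is the following standard law of large numbers; compare \cite[Section 7]{B}. We give the proof, since we need it in $L^1$ and for all the temperatures allowed by $(H_3)$.

\begin{lemma}\label{macro}
Assume $(H_1)$, $(H_2)$, $(H_3)$. The measure $\mu_n=\frac1n\sum_i\delta_{y_i}$ converges weakly to $\mu^*$ in probability. Moreover,
\[
\E\Bigl|\int Q'\,d\mu_n-p\Bigr|\to0,\qquad\frac1n\,\E\max_i|Q'(y_i)|\to0.
\]
\end{lemma}

\begin{proof}
We may suppose $Q\ge0$, and we forget the order of the particles. Let $\sigma$ be the probability measure proportional to $e^{-Q}dx$. Then $\mathbb P_n$ is proportional to $e^{-n^2\beta_nK_n}\sigma^{\otimes n}$, where
\[
K_n=\frac{\mathcal H_n}{n^2}-\frac1{n\beta_n}\int Q\,d\mu_n.
\]
Let $\mu$ have a bounded density with compact support. The Gibbs variational principle and the positivity of relative entropy give
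\[
\E K_n\le\int K_n\,d\mu^{\otimes n}+\frac{{\rm Ent}(\mu\mid\sigma)}{n\beta_n}\longrightarrow E(\mu).
\]
The values $E(\mu)$ come arbitrarily close to $E(\mu^*)$. To see this, restrict $\mu^*$ to a large interval, normalize it, and average its translates over $[0,\eta]$. By convexity, the averaging does not increase the interaction energy. Thus $\limsup\E K_n\le E(\mu^*)$.

Since $V(x-y)\le V_+(x)+V_+(y)$, we have $K_n\ge\frac12\int Q\,d\mu_n-C$ for large $n$. So $\E\int Q\,d\mu_n$ is bounded, and the laws of $\mu_n$ are tight. Put $h(x,y)=\frac12(Q(x)+Q(y)-V(x-y))$. For every $L>0$,
\[
\E K_n\ge\E\iint\min(h,L)\,d\mu_n\,d\mu_n-o(1).
\]
The kernel $\min(h,L)$ is bounded and continuous. Hence any limit in law $\mu$ of $\mu_n$ satisfies $\E E(\mu)\le E(\mu^*)$, and $\mu=\mu^*$ almost surely. The last two assertions follow from the bound on $\E\int Q\,d\mu_n$, because $Q'$ is continuous and $|Q'|=o(Q)$.
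\end{proof}

\begin{proof}[Proof of Theorem \ref{riesz}]
Let $\ell>0$, put $y_i=\ell x_i$, and divide the energy by $pn^2\ell$. We obtain a finite gas with force $f_n(r)=V'(\ell r)/(pn^2)$, temperature $(p\beta_nn^2\ell)^{-1}$, and
\[
P_i=\frac1{pn}\sum_{j\ge i}Q'(y_j).
\]
By Lemma \ref{macro}, condition \eqref{lln} holds with $P=1$, whatever the choice of $\ell$.

In the first case take $\ell=\ell_n$, which tends to $0$. By $(H_1)$, $f_n(r)\to r^{k-1}$, and Theorem \ref{univ} applies.

In the second case take $\ell=T_n\ell_n$, so that the temperature is $1$. For every $L>0$,
\[
\limsup_nf_n(r)\le\lim_n\frac{V'(L\ell_n)}{V'(\ell_n)}=L^{k-1}.
\]
Hence $f_n\to0$, and we apply Theorem \ref{univ} with $f=0$.
\end{proof}

\subsection{Limit cases}

For $V=V_k$, the numbers $\ell_n$ and $T_n$ are those of the introduction. The processes $\nu_{k,q,T}$ with $0<T<\infty$ appear when $\beta_n$ is of order $n^{2k/(1-k)}$.

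In \cite{B}, $\beta_n$ is of order $n^k$ for $k\ge0$ and of order $n^{1+k}$ for $k<0$. With this choice the hard edge is Poissonian for $0<k<1$, of Bessel type for $k=0$, and frozen for $-1<k<0$. This applies in particular to the generalized Marchenko--Pastur gas, for which $Q(x)=x$ and $p=1$.

\section{Conditioning on the maximal particle}

Consider the gas \eqref{energy} on the whole line, with $q=0$, and let $y_{\max}$ be its rightmost particle. Let $E^*_\omega$ be the minimum of $E$ over probability measures on $(-\infty,\omega]$. Let $\omega^*$ be the right endpoint of the support of the equilibrium measure on $\R$.

\begin{corollary}
Assume $(H_1)$ and $(H_3)$. Let $Q\in C^1(\R)$ be convex, and suppose that $Q(x)$ and $Q(-x)$ satisfy $(H_2)$. For $\omega<\omega^*$, the number $p=-dE^*_\omega/d\omega$ exists and is positive. Conditionally on $y_{\max}\le\omega$, the distances from the particles to $\omega$ satisfy the conclusions of Theorem \ref{riesz}. Whatever the behaviour of $T_n$, the conditional law of $p\beta_nn^2(\omega-y_{\max})$ tends to the exponential law of mean $1$.
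\end{corollary}

\begin{proof}
The distances form a gas on the half-line in the potential $Q(\omega-x)$. Let $p$ be its macroscopic pressure. Translating the constrained minimizer gives $E^*_{\omega+t}\le E^*_\omega-pt+o(t)$, for both signs of $t$.

The energy is a convex function of the quantile function of $\mu$, because $Q$ is convex and $V$ is concave on $(0,\infty)$. Hence $E^*_\omega$ is convex in $\omega$, and the last inequality shows that its derivative is $-p$. This function is nonincreasing, and for $\omega<\omega^*$ it is strictly larger than its limit at $+\infty$. Thus $p>0$, and Theorem \ref{riesz} applies.

Finally, use the unit of length $(p\beta_nn^2)^{-1}$ and let $F_n(r)={\rm Prob}(g_1>r)$. Since $S_1=0$, formula \eqref{contact2} gives $|F_n'+F_n|\le\E|P_1-1|\to0$. Therefore $F_n(r)\to e^{-r}$.
\end{proof}

\section{Generalized Bessel process}

Let $-1<k<1$ and $\alpha=(1-k)/2\in(0,1)$. For $V=V_k$ and $Q(x)=x$, the equilibrium measure is the generalized Marchenko--Pastur distribution of \cite[Section 9]{B}. In our normalization it reads
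\[
\mu^*(dt)=\frac{\sin\pi\alpha}\pi\,(a_k-t)^\alpha t^{\alpha-1}\one_{(0,a_k)}(t)\,dt,\qquad a_k^{2\alpha}=\frac{2\pi}{B(\alpha,\alpha)\sin\pi\alpha}.
\]
(The equilibrium identity $\int{\rm sign}(x-t)|x-t|^{k-1}\mu^*(dt)=1$ on $(0,a_k)$ extends from $k>0$ to $k>-1$, as a principal value, by analytic continuation.) Consequently
\begin{equation}\label{edge}
\mu^*([0,t])\sim M_kt^\alpha\quad(t\to0),\qquad M_k^2=\frac{2\sin\pi\alpha}{\pi\alpha^2B(\alpha,\alpha)}.
\end{equation}
The next theorem shows that the wall state has the same profile at infinity.

\begin{theorem}\label{growth}
Let $-1<k<1$, $q\ge0$ and $T\ge0$. Under $\nu_{k,q,T}$, the ratio $j/x_j^\alpha$ converges in probability to $M_k$ as $j\to\infty$.
\end{theorem}

\begin{proof}
Put $f(r)=r^{-2\alpha}$, $\xi(s)=(s/M_k)^{1/\alpha}$ and $\xi_m(s)=m^{-1/\alpha}x_{\lceil sm\rceil}$.

\medskip
a) {\it Upper bound.} After division by $(n(n+q))^{1/(2\alpha)}$, the positions $x_i'$ under $\pi_n$ have the law $\mathbb P_n$, with $Q(x)=x$ and $\beta_n=T^{-1}(n(n+q))^{k/(1-k)}$. Since $k>-1$, $(H_3)$ holds and Lemma \ref{macro} applies. Its conclusion also holds for $T=0$, as one sees by using positive temperatures which tend to zero fast enough.

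Let $\gamma$ be the quantile function of $\mu^*$, and take $n=Lm$ with $L$ a fixed integer. For $0\le s<L$,
\[
m^{-1/\alpha}x'_{\lceil sm\rceil}\longrightarrow L^{1/\alpha}\gamma(s/L)\quad\text{in probability}.
\]
By \eqref{edge}, the limit tends to $\xi(s)$ as $L\to\infty$. The comparison of gaps in Theorem \ref{unique} now gives, for $0\le s<t$,
\begin{equation}\label{upper}
\bigl(\xi_m(t)-\xi_m(s)-\xi(t)+\xi(s)\bigr)_+\longrightarrow0\quad\text{in probability}.
\end{equation}

\medskip
b) {\it The pressure of the limiting profile.} On $D=(0,1)\times(1,\infty)$ put
\[
F(s,t)=f(\xi(t)-\xi(s)),\qquad F_m(s,t)=f(\xi_m(t)-\xi_m(s)).
\]
The substitution $t=M_ky^\alpha$, $s=M_k(uy)^\alpha$ gives
\[
\iint_DF=\alpha^2M_k^2\int_0^1u^{\alpha-1}(1-u)^{-2\alpha}\log\frac1u\,du=\alpha^2M_k^2\,\frac{\pi B(\alpha,\alpha)}{2\sin\pi\alpha}=1.
\]
For $\alpha<1/2$ the integral is obtained by differentiating the beta function, which yields $B(\alpha,1-2\alpha)\,\pi\cot\pi\alpha$, and by using the reflection formula. The result extends to $0<\alpha<1$ by analyticity. On the other hand,
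\[
\E\iint_DF_m=\E\sum_{1\le a\le m<b}f(x_b-x_a)\le\E S_{m+1}\le1.
\]

\medskip
c) {\it Lower bound.} By \eqref{upper} and dominated convergence, $\E\iint_D(F-F_m)_+\to0$. Together with b), this implies $\E\iint_D|F_m-F|\to0$.

Fix a small $\eta>0$. On the event $\xi_m(2)\le\xi(2-\eta)-\xi(\eta)-\eta$, the difference $F_m-F$ is bounded below by a positive constant on $(0,\eta)\times(2-\eta,2)$. So the probability of this event tends to zero. With \eqref{upper} for $s=0$ and $t=2$, we conclude that $\xi_m(2)\to\xi(2)$ in probability. This is the assertion for even $j$. For odd $j$ it follows by monotonicity.
\end{proof}

In particular, the laws $\nu_{k,q,T}$ with different $k\in(-1,1)$ are mutually singular. For $q=0$ the first point has mean $T$, while $M_k$ does not depend on $T$. Hence no two of the laws $\nu_{k,0,T}$, $-1<k<1$, $T\geq0$, are related by a dilation.

\end{document}
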